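\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\avg}{\textsc{Averaging}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\T}{\intercal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\flips}{\mathrm{flips}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\pn}[1]{\left\|#1\right\|_{\psi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\textbf{How Often Does a Node Change Its Label\\ in the Averaging Dynamics?}}
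\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \avg{} dynamics, nodes start from random signs, repeatedly average the values of their neighbors, and label themselves by the direction of their last update. Becchetti, Cruciani, Pasquale and Rizzo studied a time window in which these labels reflect the communities of a clustered volume-regular graph. We ask how many times a label changes over the whole execution, on an arbitrary graph.

Suppose that updates smaller than $\eps$ leave the label unchanged, that weighted degrees lie in $[1,\Delta]$ with $\Delta\le1/\eps$, and that the random walk has no negative eigenvalue (e.g., it is lazy, or it is observed at even rounds). We prove that the largest possible expected number of flips of a node is $\Theta(\log(2\Delta)\log(1/\eps))$. The upper bound does not depend on the size or on the spectral gaps of the graph, and the lower bound is attained by clustered volume-regular graphs. For $\eps$ inverse polynomial in the number $n$ of nodes, the answer is thus $\Theta(\log n)$ on regular graphs. Irregular degrees can raise it to $\Theta(\log^2n)$, which is also the answer for adversarial initial values. If each node divides its initial sign by the square root of its degree, the bound is $\bigO(\log(1/\eps))$ whatever the degrees.
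\end{abstract}

\section{Introduction}

The \avg{} dynamics of Becchetti, Clementi, Natale, Pasquale and Trevisan~\cite{find} is one of the simplest distributed procedures for graph clustering. Each node draws a random sign and then, round after round, replaces its value by the average over its neighborhood. Its label records whether the value has just gone up or down. On suitable graphs with two communities, the labels settle after a logarithmic number of rounds and reveal the hidden cut.

With more communities, the informative labeling need not be the final one. Becchetti, Cruciani, Pasquale and Rizzo~\cite{step} considered weighted \emph{clustered volume-regular} graphs, whose degrees and leading eigenvalues may all be different. Their guarantee holds in a time window $[T_1,T_2]$, and they report experimental indications that the window is a real feature of the process. Once it closes, labels may change again.

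This raises a question about the execution as a whole: \emph{how many times does a node change its label?} The answer bounds the number of substantially different clusterings that the dynamics can display, and the cost of keeping track of them. The updates of a node form an exponential sum with up to $n-1$ terms, and the process may need polynomially many rounds to converge. So it is not clear a priori that the answer should be much smaller than $n$.

\subsection{Our contributions}

We count flips with a \emph{tolerance} $\eps>0$: a node keeps its label when its value moves by less than $\eps$. Taking $\eps=n^{-\Theta(1)}$ amounts to reading the updates with $\Theta(\log n)$ bits of precision. Negative eigenvalues cause a trivial oscillation of period two, so in this summary the spectrum is nonnegative. Degrees lie in $[1,\Delta]$.

\begin{itemize}
\item On every graph, every node flips $\bigO(\log(2\Delta)\log(\Delta/\eps))$ times in expectation, with an exponential tail at this scale (Theorem~\ref{thm:main}). The theorem also has a version for graphs with negative eigenvalues.
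\item The bound is tight, up to a constant factor, for all small $\eps$ and all $1\le\Delta\le1/\eps$. It is attained by at least half of the nodes of a clustered volume-regular graph (Theorem~\ref{thm:lower}).
\item A local change of the initialization removes the dependence on $\Delta$. If each node $v$ starts from $\pm\delta(v)^{-1/2}$, where $\delta(v)$ is its degree, the bound becomes $\bigO(\log(1/\eps))$.
\item Both the tolerance and the randomness are needed, even on regular graphs. Without tolerance, the expected number of flips can be $\Omega(n)$. With adversarial signs and $\eps=n^{-2}$, the worst case is $\Theta(\log^2n)$ (Lemma~\ref{lem:worst} and Theorem~\ref{thm:needed}).
\end{itemize}

For the upper bound we let time be a complex variable. Jensen's formula allows logarithmically many zeros in each interval $[t,2t]$, which gives a squared logarithm overall. Imaginary time, however, acts by a unitary group. We deduce that, for random signs, the size of the update on a short vertical segment controls its size on the whole vertical line. The Jensen estimates for consecutive intervals then telescope.

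\subsection{Further related work}

To our knowledge, the number of flips of the \avg{} dynamics has not been studied before. We review the closest results and the origin of our tools.

\paragraph{Averaging on graphs.}
The analyses in~\cite{find,step} and their asynchronous counterparts~\cite{meet} describe the labels in a range of rounds in which a few eigenvectors dominate. Work on general graphs mostly concerns the time to consensus; see, e.g.,~\cite{epp,zuo}. Two general tools do bound the number of flips. Descartes' rule of signs gives $\bigO(n)$. Variational inequalities for powers of Markov operators~\cite{jr,lx} give bounds that are polynomial in $1/\eps$, on average over the nodes. Neither uses the randomness of the initial values.

\paragraph{Zero crossings of diffusions and random sums.}
Sign changes in time of the heat equation with random initial data have been studied in Euclidean space, in connection with persistence and with real roots of random polynomials~\cite{msbc,dhz,sm,dm}. For Gaussian data, the normalized solution at a point is stationary in logarithmic time, so it has order $\log T$ zeros in $[1,T]$ on average. This relies on the explicit heat kernel. Zeros of general Gaussian sums can be counted by the Kac--Rice formula~\cite{ek,jpsz}, and universality theorems transfer such counts to other distributions under delocalization and anti-concentration hypotheses~\cite{nv}. These hypotheses can fail on a graph: the update of a node may be dominated by two initial signs, which cancel with probability $1/2$.

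\paragraph{Tools.}
Counting real zeros by Jensen's formula on dyadic scales goes back to Littlewood and Offord~\cite{lo}. Lemma~\ref{lem:extra} is in the spirit of Tur\'an's inequalities for exponential sums~\cite{turan}, and its proof uses the classical prediction polynomials of Szeg\H{o}~\cite{gs}. Nazarov, Nishry and Sodin~\cite{nns} used Tur\'an-type estimates to control the logarithm of Fourier series with independent signs. Our spectral coefficients are in general dependent, and may all vanish together. Lemma~\ref{lem:hardy} is a quantitative form of Hardy's example of an oscillating series~\cite{hardy}.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the dynamics and its flips. Section~\ref{sec:zeros} contains the deterministic estimates on zeros. We prove the upper bound in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:outlook} discusses what remains open. The standard inequalities we use are stated in the appendix.

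\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $G=(V,E,w)$ be an undirected graph on $n$ nodes with nonnegative weights; loops are allowed. The degree of $u$ is $\delta(u)=\sum_vw(u,v)$, and we assume $1\le\delta(u)\le\Delta$. The graph is \emph{regular} if all degrees equal $1$. Let $W$ be the matrix of weights and $D$ the diagonal matrix of degrees. The transition matrix $P=D^{-1}W$ and the symmetric matrix $N=D^{-1/2}WD^{-1/2}$ have the same eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants, and the constants in asymptotic notation are absolute as well.

For a random variable $X$, let $\pn X=\inf\{a>0:\Ex\, e^{|X|/a}\le2\}$. This is a norm, so it satisfies the triangle inequality for sums and integrals. Moreover,
\[
\Ex|X|\le\pn X\qquad\text{and}\qquad\Prob(|X|>s\pn X)\le2e^{-s}.
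\]
Conversely, if $\Prob(|X|>am)\le3e^{-cm}$ for every integer $m\ge1$, then $\pn X=\bigO(a)$.

\subsection{Averaging dynamics}

Let $\bsig$ be uniform in $\{-1,1\}^V$. The dynamics of~\cite{find,step} is the following.
\begin{description}
\item[Initialization:] $\bx^{(0)}=\bsig$.
\item[Averaging:] $\bx^{(t+1)}=P\bx^{(t)}$.
\item[Labeling:] let $\bd^{(t)}=\bx^{(t+1)}-\bx^{(t)}$. In round $t+1$, node $u$ takes label $1$ if $\bd^{(t)}(u)\ge0$, and label $0$ otherwise.
\end{description}
We also consider the \emph{normalized initialization} $\bx^{(0)}=D^{-1/2}\bsig$.

\paragraph{Spectral form of the updates.}
Fix a node $u$ with indicator vector $\bm e_u$. Since $P=D^{-1/2}ND^{1/2}$,
\begin{equation}\label{eq:update}
\bd^{(t)}(u)=\bxi^\T N^t\bh,\qquad\text{where }\ \bxi=D^{1/2}\bx^{(0)},\quad\bh=\delta(u)^{-1/2}(N-I)\bm e_u .
\end{equation}
Note that $\|\bh\|\le2$.

\subsection{Label flips}

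\begin{definition}[Flips]
For a real function $f$ on a set $\mathcal I\subseteq\mathbb R$, let $\alt_\eps(f;\mathcal I)$ be the supremum of the integers $r$ for which there are $t_0<\dots<t_r$ in $\mathcal I$ such that the values $f(t_j)$ alternate in sign and have modulus at least $\eps$. It is $0$ if there is no such $r$. We write $\flips_\eps(u;\mathcal I)$ for this quantity when $f(t)=\bd^{(t)}(u)$, and $\flips_\eps(u)$ when moreover $\mathcal I=\{0,1,2,\dots\}$.
\end{definition}

A node that applies the labeling rule only when $|\bd^{(t)}(u)|\ge\eps$ changes its label exactly $\flips_\eps(u)$ times after the first assignment. If $\mathcal I$ is cut into two consecutive parts, $\alt_\eps(f;\mathcal I)$ exceeds the sum of the two counts by at most one.

\subsection{Volume-regular graphs}

\begin{definition}[\cite{step}]
The graph $G$ is \emph{volume regular} with respect to a partition $V_1,\dots,V_k$ if, for all $i,j$, the sum $\sum_{v\in V_j}P_{uv}$ is the same for all $u\in V_i$. In this case $P$ preserves the space of \emph{stepwise} vectors, i.e., those constant on each $V_i$. The graph is \emph{clustered} if the eigenvalues of $P$ on this space are $\lambda_1,\dots,\lambda_k$.
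\end{definition}

\section{Label flips and zeros of exponential sums}\label{sec:zeros}

We consider entire functions of the form
\begin{equation}\label{eq:F}
F(z)=\sum_je^{-\gamma_jz}\,\bxi^\T\bh_j,
\end{equation}
where the sum is finite, $\gamma_j\ge0$, and the $\bh_j\in\mathbb R^n$ are pairwise orthogonal with $\sum_j\|\bh_j\|^2\le4$.

If $\lambda_n\ge0$, then~\eqref{eq:update} gives $\bd^{(t)}(u)=F(t)$ for all integers $t\ge1$. Here the $e^{-\gamma_j}$ are the distinct positive eigenvalues of $N$, and the $\bh_j$ are the projections of $\bh$ on their eigenspaces. On any graph, the same argument applied to $N^2$ and $N^a\bh$ gives, for each $a\in\{0,1\}$, such an $F$ with $\bd^{(2t+a)}(u)=F(t)$ for all integers $t\ge1$.

Fix $\kappa\ge1$. For $F\not\equiv0$ and $t>0$, let $Z_t$ be the number of distinct zeros of $F$ in $[2t,4t]$, and define
\[
S(t)=\max_{|y|\le t}|F(t+\ii y)|,\qquad
Y_t(s)=\log^+\frac{|F(t+\ii ts)|}{\kappa S(t)},\qquad
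Y_t=\int_{\mathbb R}\frac{Y_t(s)\,ds}{\pi(1+s^2)},
\]
where $\log^+=\max(\log,0)$. The identity theorem gives $S(t)>0$. If $F\equiv0$, we set $Y_t(s)=Y_t=0$.

\begin{lemma}[Zeros at one time scale]\label{lem:jensen}
Let $F\not\equiv0$ and $t>0$. Let $z_0\in[2t,4t]$, or $z_0=2t+\ii y$ with $|y|\le2t$. Then
\[
\text{(a)}\quad|F(z_0)|\le2^{-Z_t/2}\sup_{\Re z=t}|F(z)|,
\qquad\qquad
\text{(b)}\quad|F(z_0)|\le2^{-Z_t/2}\,\kappa S(t)\,e^{10Y_t}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B(z)=\prod_\zeta(z-\zeta)/(z+\zeta-2t)$, where $\zeta$ ranges over the distinct zeros of $F$ in $[2t,4t]$. Then $|\mathcal B|=1$ on the line $\Re z=t$, and $F/\mathcal B$ is analytic and bounded on $\Re z\ge t$.

Each factor of $\mathcal B$ has modulus at most $2^{-1/2}$ at $z_0$. Indeed, if $z_0$ is real, then $z_0-t$ and $\zeta-t$ lie in $[t,3t]$, so the modulus is at most $1/2$. If $z_0=2t+\ii y$ and $\zeta=\alpha t$ with $2\le\alpha\le4$, the squared modulus is
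\[
\frac{(\zeta-2t)^2+y^2}{\zeta^2+y^2}\le\frac{(\alpha-2)^2+4}{\alpha^2+4}\le\frac12 .
\]

Now apply Theorem~\ref{thm:poisson} to $F/\mathcal B$. Claim~(a) follows because the Poisson kernel has integral $1$. For~(b), write $z_0=t(a+\ii b)$. Either $b=0$ and $2\le a\le4$, or $a=2$ and $|b|\le2$. In both cases
\[
\frac{a-1}{(a-1)^2+(s-b)^2}\le\frac{10}{1+s^2};
\]
in the second case we use $1+s^2\le2(1+b^2)(1+(s-b)^2)$. Since $\log|F(t+\ii ts)|\le\log(\kappa S(t))+Y_t(s)$ and $Y_t(s)\ge0$, the Poisson integral is at most $\log(\kappa S(t))+10Y_t$.
\end{proof}

Claim~(a) already gives a polylogarithmic bound.

\begin{lemma}[Arbitrary initial values]\label{lem:worst}
If $\lambda_n\ge0$ and $0<\eps\le1/2$, then $\flips_\eps(u)=\bigO(\log^2(\Delta n/\eps))$ for every node $u$ and every $\bx^{(0)}\in[-1,1]^V$.
\end{lemma}

\begin{proof}
Put $\Lambda=\sqrt{\Delta n}\ge\|\bxi\|$. By~\eqref{eq:update}, $|\bd^{(t)}(u)|\le\Lambda\max_{0\le\lambda\le1}\lambda^t(1-\lambda)\le\Lambda/t$. So only the rounds $t\le\Lambda/\eps$ matter, and those with $t\ge1$ are covered by $\bigO(\log(\Lambda/\eps))$ dyadic intervals. By orthogonality, $|F(z)|\le2\Lambda$ for $\Re z\ge0$. If a dyadic interval contains a point $z_0$ with $|F(z_0)|\ge\eps$, then by Lemma~\ref{lem:jensen}(a) it contains $\bigO(\log(\Lambda/\eps))$ zeros. The other intervals contain no alternation. Summing over the intervals proves the claim.
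\end{proof}

\section{Averaging dynamics on arbitrary graphs}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be any graph with degrees in $[1,\Delta]$, let $u$ be any node, and let $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] If $\lambda_n\ge0$, then
\[
\Ex\,\flips_\eps(u)\le\pn{\flips_\eps(u)}\le C\log(2\Delta)\log(\Delta/\eps).
\]
\item[(ii)] With no assumption on the spectrum, let $T\ge1$ and let $\mathcal I$ consist of the even, or of the odd, integers in $[0,T]$. Then
\[
\pn{\flips_\eps(u;\mathcal I)}\le C\big(\log(1/\eps)+\log(2\Delta)\log(2T)\big).
\]
\item[(iii)] Under the normalized initialization, both bounds hold with $\Delta$ replaced by $1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Negative eigenvalues]
On a bipartite graph, labels may alternate in every round, which is why~(ii) separates the two parities. Part~(i) applies to the lazy version of any graph. It also applies, on any graph, to the rule of~\cite[Section~6]{step} that compares $\bx^{(2t)}$ with $\bx^{(2t-2)}$. That rule is the \avg{} dynamics for the weights $WD^{-1}W$, which have the same degrees and transition matrix $P^2$.
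\end{remark}

\begin{remark}[The number of windows]
In the setting of~(i), consider a longest increasing sequence of rounds in which any two consecutive labelings, computed with tolerance $\eps$, differ on at least $\theta n$ nodes. Summing~(i) over the nodes shows that its expected length is $\bigO(\theta^{-1}\log(2\Delta)\log(\Delta/\eps))$. For constant $\theta$ and $\eps=n^{-\Theta(1)}$, a regular graph therefore displays $\bigO(\log n)$ substantially different clusterings in expectation.
\end{remark}

For the rest of this section, $\bxi=A\bsig$, where $A$ is a fixed diagonal matrix with diagonal entries in $[1,\kappa]$. The standard initialization has $\kappa=\sqrt\Delta$, and the normalized one has $\kappa=1$. For every fixed $\bv\in\mathbb C^n$,
\begin{equation}\label{eq:variance}
\Ex|\bxi^\T\bv|^2\le\kappa^2\|\bv\|^2 .
\end{equation}
Let $F$ be as in~\eqref{eq:F}, with deterministic $\gamma_j$ and $\bh_j$. The key fact is that the loss $Y_t$ in Lemma~\ref{lem:jensen}(b) is of constant order. Its proof uses Lemma~\ref{lem:extra}, which we postpone to Subsection~\ref{sec:tech}.

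\begin{lemma}[Growth along a vertical line]\label{lem:vertical}
For every $t>0$ we have $\pn{Y_t}\le C$.
\end{lemma}

\begin{proof}
If $|s|\le1$, then $Y_t(s)=0$. Fix $s$ with $|s|>1$ and an integer $m\ge1$. Put $r=\lceil m|s|\rceil$ and $\eta=ts/r$, so that $m\le r\le m(1+|s|)$ and $m|\eta|\le t$.

The $\bh_j$ are orthogonal, so there is a unitary matrix $U$ with $U\bh_j=e^{-\ii\eta\gamma_j}\bh_j$ for all $j$. With $\bv=\sum_je^{-\gamma_jt}\bh_j$, we have $\bxi^\T U^\ell\bv=F(t+\ii\ell\eta)$. This has modulus at most $S(t)$ for $0\le\ell\le m$, and equals $F(t+\ii ts)$ for $\ell=r$. Lemma~\ref{lem:extra} gives
\[
\Prob\big(Y_t(s)>m\log(33(1+|s|))\big)\le3e^{-cm}.
\]
Since $m$ is arbitrary, $\pn{Y_t(s)}=\bigO(\log(2+|s|))$. This bound is integrable against $ds/(1+s^2)$.
\end{proof}

\begin{lemma}[Alternations up to time $T$]\label{lem:alt}
For $T\ge1$ and $0<\eps\le1/2$,
\[
\pn{\alt_\eps(F;[1,T])}\le C\big(\log(1/\eps)+\log(2\kappa)\log(2T)\big).
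\]
\end{lemma}

\begin{proof}
If $|F|<\eps$ throughout $[1,T]$, the count is zero. Otherwise, let $\tau$ be the largest point of $[1,T]$ with $|F(\tau)|\ge\eps$. Put $J=\lfloor\log_2\tau\rfloor$ and $t_j=2^{j-1}$. The intervals $[2t_j,4t_j]$ with $0\le j\le J$ cover $[1,\tau]$, so $\alt_\eps(F;[1,T])\le\sum_{j=0}^JZ_{t_j}$.

We apply Lemma~\ref{lem:jensen}(b) at each $t_j$. For $j<J$ we choose $z_0$ to attain $S(t_{j+1})$, and for $j=J$ we choose $z_0=\tau$. Since $(\log2)/2>1/3$,
\begin{align*}
Z_{t_j}/3&\le\log S(t_j)-\log S(t_{j+1})+\log\kappa+10Y_{t_j}\qquad(j<J),\\
Z_{t_J}/3&\le\log S(t_J)-\log\eps+\log\kappa+10Y_{t_J}.
\end{align*}
The sum telescopes. In all cases, therefore,
\begin{equation}\label{eq:telescope}
\frac13\alt_\eps(F;[1,T])\le\log^+S(1/2)+\log\frac1\eps+\sum_{j=0}^{\lfloor\log_2T\rfloor}\big(\log\kappa+10Y_{t_j}\big).
\end{equation}
By~\eqref{eq:variance} and the inequality $\gamma e^{-\gamma/2}\le1$,
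\[
\Ex\,S(1/2)\le\Ex|F(1/2)|+\int_{-1/2}^{1/2}\Ex|F'(1/2+\ii y)|\,dy\le4\kappa .
\]
Markov's inequality then gives $\pn{\log^+S(1/2)}=\bigO(\log(2\kappa))$. The claim follows from~\eqref{eq:telescope}, Lemma~\ref{lem:vertical} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both initializations at once through the parameter $\kappa$, so that~(iii) is proved together with~(i) and~(ii).

Part~(ii) is Lemma~\ref{lem:alt} applied to the function $F$ with $F(t)=\bd^{(2t+a)}(u)$. The omitted value $t=0$ adds at most one flip.

For~(i), put $T=\lceil\kappa/\eps\rceil$. By Lemma~\ref{lem:alt}, the number of flips in rounds $0,\dots,T$ has $\psi$-norm $\bigO(\log(2\kappa)\log(\kappa/\eps))$. Each flip requires $\bd^{(t)}(u)$ to move by at least $2\eps$. So the number of flips from round $T$ on is at most
\[
\frac1{2\eps}\sum_{t\ge T}\big|\bd^{(t+1)}(u)-\bd^{(t)}(u)\big|=\frac1{2\eps}\sum_{t\ge T}\big|\bxi^\T N^t(N-I)\bh\big| .
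\]
We have $\|N^t(N-I)\bh\|\le\max_{0\le\lambda\le1}\lambda^t(1-\lambda)^2\le t^{-2}$. By Theorem~\ref{thm:hoeffding}, the $t$-th summand has $\psi$-norm $\bigO(\kappa/t^2)$. The whole expression thus has $\psi$-norm $\bigO(\kappa/(\eps T))=\bigO(1)$.
\end{proof}

\subsection{Proofs for Lemma~\ref{lem:vertical}}\label{sec:tech}

A single linear form in $\bsig$ can vanish with probability $1/2$. Many orthonormal forms, however, are unlikely to be small together.

\begin{lemma}[Orthonormal forms]\label{lem:small}
If $\bq_0,\dots,\bq_m\in\mathbb C^n$ are fixed orthonormal vectors, then
\[
\Prob\Big(\max_j|\bxi^\T\bq_j|<1/2\Big)\le2e^{-cm}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the span of $A\bq_0,\dots,A\bq_m$, which has dimension $m+1$. A unit vector of this span has the form $A\bv$, with $\bv$ in the span of the $\bq_j$ and $\|\bv\|\le1$. Since $\bsig^\T A\bv=\bxi^\T\bv$, the Cauchy--Schwarz inequality gives $\|\Pi\bsig\|^2\le\sum_j|\bxi^\T\bq_j|^2$.

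As $\bsig$ is real, $\|\Pi\bsig\|^2=\bsig^\T H\bsig$ with $H=(\Pi+\overline\Pi)/2$. This real symmetric matrix has trace $m+1$ and eigenvalues in $[0,1]$, so its squared Frobenius norm is at most $m+1$. By Theorem~\ref{thm:hw}, $\bsig^\T H\bsig\ge(m+1)/2$ with probability at least $1-2e^{-cm}$. In that case $|\bxi^\T\bq_j|^2\ge1/2$ for some $j$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
Fix a unitary matrix $U$, a vector $\bv\in\mathbb C^n$ and integers $r\ge m\ge1$. Let $g_\ell=\bxi^\T U^\ell\bv$. With probability at least $1-3e^{-cm}$,
\[
|g_r|\le\kappa\,(33r/m)^m\max_{0\le\ell\le m}|g_\ell| .
\]
\end{lemma}

\begin{proof}
Write $g_*=\max_{0\le\ell\le m}|g_\ell|$, and let $|p|_1$ be the sum of the moduli of the coefficients of a polynomial $p$. Let $p_j$ minimize $\|p(U)\bv\|$ among monic polynomials of degree $j$, and let $\theta_j$ be the minimum. These objects are deterministic and have three properties.
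\begin{itemize}
\item The vector $p_j(U)\bv$ is the component of $U^j\bv$ orthogonal to $\bv,\dots,U^{j-1}\bv$. Hence the vectors $p_j(U)\bv$ are pairwise orthogonal.
\item We have $\theta_{j+1}\le\theta_j$, because $zp_j(z)$ is monic and $U$ is unitary.
\item We may assume that all roots of $p_j$ lie in the closed unit disk, so that $|p_j|_1\le2^j$. Indeed, replacing a root $\zeta$ with $|\zeta|>1$ by $\zeta/|\zeta|$ does not increase $|p_j|$ anywhere on the unit circle, which contains the spectrum of $U$.
\end{itemize}

We first show that, with probability at least $1-2e^{-cm}$,
\begin{equation}\label{eq:theta}
\theta_m\le2^{m+1}g_* .
\end{equation}
This is trivial if $\theta_m=0$. Otherwise, the vectors $\bq_j=p_j(U)\bv/\theta_j$ for $0\le j\le m$ are orthonormal, and $|\bxi^\T\bq_j|\le2^mg_*/\theta_m$. So~\eqref{eq:theta} follows from Lemma~\ref{lem:small}.

Next, write $z^r=Q(z)p_m(z)+R(z)$ with $\deg R<m$. Expanding $z^r/p_m(z)$ at infinity shows that the coefficient of $z^{r-m-\ell}$ in $Q$ is the complete homogeneous symmetric polynomial of degree $\ell$ in the roots of $p_m$. Also, $-R$ consists of the terms of $Qp_m$ of degree less than $m$. Therefore
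\[
|Q|_1\le\sum_{\ell=0}^{r-m}\binom{\ell+m-1}{m-1}=\binom rm,\qquad|R|_1\le2^m\binom rm .
\]
Now $g_r=\bxi^\T Q(U)p_m(U)\bv+\bxi^\T R(U)\bv$. The second term has modulus at most $|R|_1g_*$. Since $\|Q(U)p_m(U)\bv\|\le|Q|_1\theta_m$, inequality~\eqref{eq:variance} and Chebyshev's inequality bound the modulus of the first term by $2^m\kappa|Q|_1\theta_m$, with probability at least $1-4^{-m}$. If this bound and~\eqref{eq:theta} both hold, then
\[
|g_r|\le\binom rm\big(2^{2m+1}\kappa+2^m\big)g_*\le\kappa\,(12er/m)^mg_* .
\]
Finally, $12e<33$, and we may take $c\le1$.
\end{proof}

\section{Clustered volume-regular graphs}\label{sec:lower}

We now show that the graphs studied in~\cite{step} already exhibit the worst possible behavior. All graphs in the next two theorems are connected, clustered volume regular, and have $\lambda_n\ge0$.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\eps>0$ and every $1\le\Delta\le1/\eps$, there is a graph with degrees in $[1,\Delta]$ and $\eps^{-1/3}\le n\le\eps^{-1}$ in which at least half of the nodes $u$ satisfy
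\[
\Ex\,\flips_\eps(u)\ge c\log(2\Delta)\log(1/\eps).
\]
\end{theorem}

\begin{theorem}\label{thm:needed}
\leavevmode
\begin{enumerate}
\item[(i)] For every large $n$, there is a regular graph on $n$ nodes in which, without tolerance, at least half of the nodes change label $\Omega(n)$ times in expectation.
\item[(ii)] For infinitely many $n$, there are a regular graph on $n$ nodes and a vector $\bx^{(0)}\in\{-1,1\}^V$ such that $\flips_{1/n^2}(u)=\Omega(\log^2n)$ for at least half of the nodes $u$.
\end{enumerate}
\end{theorem}

We describe our graphs by their communities. Community $V_i$ has a size $n_i$ and a volume $m_i$. Distinct communities are joined by conductances $c_{ij}=c_{ji}\ge0$ with $\sum_{j\ne i}c_{ij}<m_i/2$; those not mentioned are zero. Put $c_{ii}=m_i-\sum_{j\ne i}c_{ij}$ and
\[
w(u,v)=\frac{c_{ij}}{n_in_j}\qquad(u\in V_i,\ v\in V_j).
\]
The nodes of $V_i$ have degree $m_i/n_i$. The matrix $P$ annihilates every vector that sums to zero on each community. On stepwise vectors it acts as the stochastic matrix $\widehat P=(c_{ij}/m_i)$. The eigenvalues of $\widehat P$ are real, and they are positive by Gershgorin's theorem. So the graph is clustered volume regular and $\lambda_n\ge0$.

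Let $\bar x(0)$ be the vector of initial community averages, and let $\bar x(t)=\widehat P^t\bar x(0)$, that is,
\begin{equation}\label{eq:lumped}
\bar x_i(t+1)=\bar x_i(t)+\frac1{m_i}\sum_{j\ne i}c_{ij}\big(\bar x_j(t)-\bar x_i(t)\big).
\end{equation}
For $t\ge1$, every node of $V_i$ holds the value $\bar x_i(t)$. These values lie in $[-1,1]$, and $\sum_im_i\bar x_i(t)$ is conserved. Each construction has a \emph{hub}, a community of size and volume $M$ that contains most of the nodes. We denote its value by $\mu(t)$.

\subsection{Regular graphs}

In the first construction, the hub absorbs independent signs one at a time.

\begin{lemma}[One sign per time scale]\label{lem:regular}
Let $J\ge3$ and $M\ge16J$ be integers. There is a regular graph on $M+J$ nodes in which $M$ nodes $u$ satisfy $\Ex\,\flips_\eps(u)\ge3(J-2)/8$ for every $\eps\le1/(8M\cdot100^{2J+1})$.
\end{lemma}

\begin{proof}
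Attach $J$ single nodes of volume $1$ to the hub, the $j$-th with conductance $\gamma_j=100^{-2j}$. Let $y_j(t)$ be its value and $\sigma_j=y_j(0)$. Put $T_0=0$, and $T_j=100/\gamma_j$ for $j\ge1$. By~\eqref{eq:lumped}, the differences $e_i=y_i-\mu$ satisfy
\[
e_i(t+1)=(1-\gamma_i)e_i(t)-\frac1M\sum_{\ell=1}^J\gamma_\ell e_\ell(t).
\]
Let $E_j=\sum_{i\le j}|e_i|$. Using $j/M\le1/16$, $|e_\ell|\le2$ and $\sum_{\ell>j}\gamma_\ell\le2\gamma_{j+1}$, we get
\[
E_j(t+1)\le(1-\gamma_j/2)E_j(t)+\gamma_{j+1}.
\]
It follows by induction that $E_j(T_j)\le0.01$. Indeed, $E_0=0$ and $E_j(T_{j-1})\le E_{j-1}(T_{j-1})+2\le3$, so $E_j(T_j)\le3e^{-49}+2\gamma_{j+1}/\gamma_j\le0.01$.

Moreover, $\sum_{i>j}|y_i(T_j)-\sigma_i|\le4\gamma_{j+1}T_j=0.04$. By conservation,
\[
\Big|(M+j)\mu(T_j)-M\mu(0)-\sum_{i\le j}\sigma_i\Big|\le0.05 .
\]
Comparing this with the same estimate for $j-1$ gives
\begin{equation}\label{eq:increment}
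\big|(M+j)\big(\mu(T_j)-\mu(T_{j-1})\big)-\sigma_j+\mu(T_{j-1})\big|\le0.1 .
\end{equation}

The event $|\mu(0)|\le1/2$ has probability at least $1-4/M\ge3/4$ and is independent of $\sigma_1,\dots,\sigma_J$. On this event, conservation gives $|\mu(t)|\le1/2+2J/M\le5/8$ for all $t$. Then~\eqref{eq:increment} yields $\sigma_j(\mu(T_j)-\mu(T_{j-1}))\ge1/(8M)$. So, for each $2\le j\le J$, there is a round $t\in[T_{j-1},T_j)$ with $\sigma_j\bd^{(t)}(u)\ge1/(8MT_J)\ge\eps$ for all $u$ in the hub. Each $j\ge3$ with $\sigma_j\ne\sigma_{j-1}$ thus contributes a flip, and the expected number of such $j$ is $(J-2)/2$.
\end{proof}

\subsection{Irregular graphs}

To obtain many flips per time scale, we need an exponential sum with a prescribed pattern of signs. Two nodes of large degree will impose this pattern whenever they start with opposite values.

\begin{lemma}[An oscillating sum]\label{lem:hardy}
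Let $K$ be a sufficiently large integer and $L=\lceil e^{11K}\rceil$. There are $\beta_0,\dots,\beta_r\in[1/L,1]$, with $1\le r<L$ and $\sum_j(-1)^j\beta_j=0$, and points $1\le s_0<\dots<s_{K^2}\le L$ at which
\[
\varphi(s)=\sum_{j=0}^r(-1)^j\beta_je^{-\beta_js}
\]
alternates in sign and has modulus at least $1/L$.
\end{lemma}

\begin{proof}
Let $q=e^{-1/K}$ and $g(a)=ae^{-a}$. For $s>0$, put $\Phi(s)=\sum_{j\in\mathbb Z}(-1)^jg(q^js)$. This function is continuous and satisfies $\Phi(s/q)=-\Phi(s)$. Integrating term by term,
\[
\int_0^{1/K}\Phi(e^v)e^{\ii\pi Kv}\,dv=\int_{\mathbb R}g(e^v)e^{\ii\pi Kv}\,dv=\Gamma(1+\ii\pi K).
\]
By the reflection formula, $|\Gamma(1+\ii\pi K)|^2=\pi^2K/\sinh(\pi^2K)\ge e^{-10K}$. Since $|\Phi(e^v)|$ has period $1/K$, there is $s_0\in[e^K,e^{K+1/K}]$ with $|\Phi(s_0)|\ge e^{-5K}$. The points $s_\ell=s_0q^{-\ell}$, for $0\le\ell\le K^2$, lie in $[e^K,e^{3K}]$, and $\Phi(s_\ell)=(-1)^\ell\Phi(s_0)$.

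Put $r=10K^2+1$, let $\beta_j=q^j$ for $1\le j\le r$, and let
\[
\beta_0=\beta_1-\beta_2+\dots+\beta_r=\frac{q(1+q^r)}{1+q}\in[1/3,1].
\]
These numbers satisfy the stated constraints. For $s\in[e^K,e^{3K}]$, the bounds $g(a)\le8!\,a^{-7}$ and $g(a)\le a$ give
\[
|s\varphi(s)-\Phi(s)|\le g(\beta_0s)+\sum_{j\le0}g(q^js)+\sum_{j>r}q^js=\bigO(Ke^{-7K}).
\]
For large $K$, therefore, $\varphi(s_\ell)$ has the sign of $\Phi(s_\ell)$ and modulus at least $e^{-8K}/2\ge1/L$.
\end{proof}

\begin{lemma}[Many flips per time scale]\label{lem:irregular}
Let $K$ be an integer larger than a suitable absolute constant, let $L=\lceil e^{11K}\rceil$, and let $J\ge1$ be an integer. There is a graph with degrees in $[1,L^{16}]$ and $L^{50J}\le n\le2L^{50J}$ in which at least half of the nodes $u$ satisfy $\Ex\,\flips_\eps(u)\ge JK^2/3$ for every $\eps\le L^{-71J}$.
\end{lemma}

\begin{proof}
Take $\beta_j$, $s_\ell$ and $\varphi$ from Lemma~\ref{lem:hardy}. Set
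\[
M=L^{50J},\qquad B=L^8,\qquad\rho_a=L^{-21a},\qquad\eta=L^{-3}\rho_J .
\]
Besides the hub, the graph has $J$ \emph{blocks}. Block $a\in\{1,\dots,J\}$ consists of:
\begin{itemize}
\item two \emph{sources}, numbered $0$ and $1$, each a single node of volume $B^2$;
\item $r+1$ \emph{relays}, numbered $0,\dots,r$, each a community of size and volume $B$.
\end{itemize}
Relay $j$ is joined to the hub and to source $j\bmod2$, each time with conductance $B\rho_a\beta_j/2$. The total volume outside the hub is at most $3JL^{16}\le M$, so the claims on sizes and degrees hold. Let $y_{a,j}(t)$ be the value of relay $j$ of block $a$. By~\eqref{eq:lumped},
\begin{equation}\label{eq:flux}
\mu(t+1)-\mu(t)=\frac B{2M}\sum_{b=1}^J\rho_bf_b(t),\qquad f_b(t)=\sum_{j=0}^r\beta_j\big(y_{b,j}(t)-\mu(t)\big).
\end{equation}

Call block $a$ \emph{good} if its sources start with opposite signs, $|y_{a,j}(0)|\le L^{-3}$ for all $j$, and $|\mu(0)|\le\eta/2$. By Chebyshev's inequality, this has probability at least
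\[
\frac12-L\cdot\frac{L^6}B-\frac4{M\eta^2}\ge\frac12-\frac1L-\frac4{L^2}\ge\frac13 .
\]
Suppose that block $a$ is good, and let $\sigma$ be the initial sign of its source $0$. By conservation, $|\mu(t)|\le\eta/2+6JL^{16}/M\le\eta$ at all times. Fix $\ell$ and let $t=\lfloor s_\ell/\rho_a\rfloor\in[1/\rho_a,L/\rho_a]$. We estimate the terms of~\eqref{eq:flux} at this round.

\smallskip\noindent\underline{Case $b=a$}.
A source moves by at most $\rho_aL/B$ per round, hence by at most $L^{-6}$ up to round $t$. So, for $t'<t$,
\[
y_{a,j}(t'+1)=(1-\rho_a\beta_j)\,y_{a,j}(t')+\rho_a\beta_j\Big((-1)^j\frac\sigma2+\bigO(L^{-3})\Big).
\]
Since $(1-\rho_a\beta_j)^t=e^{-\beta_js_\ell}+\bigO(L\rho_a)$, solving the recursion gives
\[
y_{a,j}(t)-\mu(t)=(-1)^j\frac\sigma2\big(1-e^{-\beta_js_\ell}\big)+\bigO(L^{-3}).
\]
Multiplying by $\beta_j$, summing, and using $\sum_j(-1)^j\beta_j=0$, we get $f_a(t)=-\frac\sigma2\varphi(s_\ell)+\bigO(L^{-2})$.

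\smallskip\noindent\underline{Case $b>a$}.
We have $|f_b(t)|\le2L$, so $\sum_{b>a}\rho_b|f_b(t)|=\bigO(L^{-20}\rho_a)$.

\smallskip\noindent\underline{Case $b<a$}.
Run the Markov chain $\widehat P$ from a state of block $b$, and let $\tau$ be the time at which it first hits the hub. In each step, the chain leaves a source with probability at least $\rho_b/(2BL)$, and then enters a relay. It leaves a relay with probability at least $\rho_b/L$, and then enters the hub with probability $1/2$. Hence $\Ex\,\tau=\bigO(L^9/\rho_b)$ from every state of the block. Markov's inequality, applied to two consecutive periods of $\lfloor t/2\rfloor$ steps, gives $\Prob(\tau>t)=\bigO(L^{18}\rho_a^2/\rho_b^2)$.

Since $\bar x(t)=\widehat P^t\bar x(0)$, the strong Markov property at $\tau$ and the bound $|\mu|\le\eta$ give $|y_{b,j}(t)|\le\eta+\bigO(L^{18}\rho_a^2/\rho_b^2)$. Therefore
\[
\sum_{b<a}\rho_b|f_b(t)|\le2L\eta+\bigO(L^{19}\rho_a)\sum_{b<a}\frac{\rho_a}{\rho_b}=\bigO(L^{-2}\rho_a).
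\]

\smallskip
Combining the three cases, every node $u$ of the hub satisfies
\[
\bd^{(t)}(u)=\frac{B\rho_a}{2M}\Big(-\frac\sigma2\varphi(s_\ell)+\bigO(L^{-2})\Big).
\]
For large $K$, this has the sign of $-\sigma\varphi(s_\ell)$ and modulus at least $B\rho_J/(8ML)\ge L^{-71J}$. A good block $a$ thus produces at least $K^2$ flips during $[1/\rho_a,L/\rho_a]$. These intervals are disjoint, so the lemma follows by linearity of expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta_0$ be a sufficiently large constant. If $\Delta\le\Delta_0$, apply Lemma~\ref{lem:regular} with $M=\lceil\eps^{-1/2}\rceil$ and the largest $J$ such that $8M\cdot100^{2J+1}\le1/\eps$. For small $\eps$, we have $J=\Theta(\log(1/\eps))$ and $M\ge16J$, and $n=M+J$ lies in the required range.

If $\Delta>\Delta_0$, let $K$ be the largest integer for which $L^{71}\le\Delta$, so that $K=\Theta(\log\Delta)$. Let $J$ be the largest integer with $L^{71J}\le1/\eps$. Then $J\ge1$, because $\Delta\le1/\eps$. Lemma~\ref{lem:irregular} gives at least $JK^2/3=\Omega(\log\Delta\cdot\log(1/\eps))$ flips in expectation. Finally, $n\le L^{71J}\le1/\eps\le L^{142J}\le n^3$.
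\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:needed}]
For~(i), apply Lemma~\ref{lem:regular} with $J=\lfloor n/17\rfloor$ and $M=n-J$. The number of label changes without tolerance is at least $\flips_\eps(u)$ for every $\eps>0$.

For~(ii), take the graph of Lemma~\ref{lem:irregular} with $J=1$, and replace each source by a community of size and volume $B^2$. The graph becomes regular, $\widehat P$ is unchanged, and still $L^{50}\le n\le2L^{50}$. Assign $+1$ to the nodes of one source and $-1$ to those of the other. In every other community, split the signs as evenly as possible. The block is then good, so every node of the hub has at least $K^2=\Omega(\log^2n)$ flips with tolerance $L^{-71}\ge n^{-2}$.
\end{proof}

\section{Discussion and Outlook}\label{sec:outlook}

The time window of~\cite{step} is one stretch of a label history that is short on every graph. With logarithmic precision, random signs save a factor $\log n$ over adversarial ones on regular graphs. Irregular degrees can cancel this saving, because two heavy nodes can prescribe the values of many light communities. The normalized initialization restores it, and requires each node to know only its own degree.

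\paragraph{Outlook.}
Three questions remain open. First, Theorem~\ref{thm:main} gives a regular graph $\bigO(\log n)$ flips per node in expectation, but its tail bound does not give $\bigO(\log n)$ flips for all nodes simultaneously with high probability. Second, our lower bounds use weights and loops, and we do not know whether the factor $\log(2\Delta)$ is needed for lazy walks on unweighted graphs. Third, the proof relies on one symmetric matrix governing all rounds. It would be interesting to know whether similar bounds hold for asynchronous averaging~\cite{meet}, with labels defined by comparing values over suitably long intervals.

\appendix
\section*{Appendix}
\section{Useful inequalities}

In the first two statements, $\bsig$ is uniform in $\{-1,1\}^n$.

\begin{theorem}[Hoeffding's inequality~\cite{hoeffding}]\label{thm:hoeffding}
For $\bv\in\mathbb R^n$ and $s>0$, we have $\Prob(|\bsig^\T\bv|>s\|\bv\|)\le2e^{-s^2/2}$.
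\end{theorem}

\begin{theorem}[Hanson--Wright inequality~{\cite[Theorem~1.1]{rv}}]\label{thm:hw}
Let $H\ne0$ be a real $n\times n$ matrix with Frobenius norm $\|H\|_F$ and operator norm $\|H\|$. For $s>0$,
\[
\Prob\big(|\bsig^\T H\bsig-\operatorname{tr}H|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|H\|_F^2},\frac s{\|H\|}\Big\}\Big).
\]
\end{theorem}

\begin{theorem}[Poisson--Jensen inequality~{\cite[Chapter~II]{garnett}}]\label{thm:poisson}
Let $t>0$, and let $g\not\equiv0$ be analytic on $\Re z>t$, and bounded and continuous on $\Re z\ge t$. For $a>1$ and $b\in\mathbb R$,
\[
\log|g(t(a+\ii b))|\le\frac1\pi\int_{\mathbb R}\frac{a-1}{(a-1)^2+(s-b)^2}\,\log|g(t+\ii ts)|\,ds .
\]
\end{theorem}

\end{document}
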